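\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Dt}{\widetilde{D}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{On the asymptotic optimality of weighted Schur complements\\ in inexact block-diagonal preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block-diagonal preconditioner built from the exact Schur complement $S_{22}$ can be slow when the block $A_{22}$ is nonzero, and Southworth and Olivier asked whether the Schur complement is optimal in any sense. We show that it is asymptotically optimal for inexact block solves, once it is multiplied by a large scalar. Let $\rho$ be the spectral radius of $S_{22}^{-1}A_{22}$, and let both solves have a fixed relative accuracy $\delta$ in inner products adapted to the matrix. As $\rho\to\infty$ and $\eps\to0$, GMRES with the weighted preconditioner reaches tolerance $\eps$ within $(1+o(1))\log\rho\,\log(1/\eps)/\log^2(1/\delta)$ iterations. There is no matrix for which another block-diagonal preconditioner has an asymptotically better polynomial bound valid for all solves of that accuracy.

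We also determine the worst-case cost of solving a nonsymmetric $k\times k$ block system from preconditioners for its successive Schur complements. Here $k$ is fixed, and the preconditioned Schur complements are enclosed, for example in the field-of-values sense, by fixed sets with convergence factors $e^{-g_1},\dots,e^{-g_k}$. As the coupling $\Lambda$ between blocks tends to infinity and $\eps\to0$, the cost is $(1+o(1))(\log\Lambda)^{k-1}\log(1/\eps)/(g_1\cdots g_k)$ products with the leading block. Weighted block-diagonal GMRES attains this count. No algorithm that accesses the matrix by block products without adjoints improves on it, whether block-triangular, nested or randomized. All results are for exact arithmetic, with residuals measured in the norm induced by the weights.
\end{abstract}

\section{Block-diagonal preconditioners with inexact solves}\label{sec:intro}

Let
\begin{equation}\label{eq:block}
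Ax=b,\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
\end{equation}
be a complex linear system in which $A_{11}$ and the Schur complement $S_{22}:=A_{22}-A_{21}A_{11}^{-1}A_{12}$ are nonsingular. No symmetry is assumed, and $A_{22}$ is arbitrary. We study the weighted preconditioner
\begin{equation}\label{eq:Dt}
D_t:=\begin{bmatrix}A_{11}&0\\0&tS_{22}\end{bmatrix},\qquad t>0,
\end{equation}
in terms of the number
\[
\rho:=\text{spectral radius of }S_{22}^{-1}A_{22}.
\]
If $A_{22}=0$, then $\rho=0$. If $A$ is Hermitian with $A_{11}>0$ and $A_{22}\le0$, then $\rho\le1$. Our interest is in the difficult case of large $\rho$. For a Hermitian positive definite (HPD) matrix, $\rho=1/(1-\gamma^2)$, where $\gamma$ is the constant in the strengthened Cauchy--Schwarz inequality. The following facts about exact solves are known.

\begin{proposition}[Exact block solves]\label{prop:known}\leavevmode
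\begin{enumerate}
\item With diagonal blocks $A_{11}$ and $S_{22}$, block-triangular preconditioned GMRES terminates in two steps. If $A_{22}=0$, GMRES preconditioned by $D_1$ terminates in three \cite{MGW,Ipsen,SO}.
\item In general, the eigenvalues $\lambda\ne1$ of $D_1^{-1}A$ are the solutions of $\lambda+1/\lambda=1+\mu$, where $\mu\neq1$ ranges over the eigenvalues of $S_{22}^{-1}A_{22}$. No fixed number of steps suffices \cite{SO}.
\item If $A$ is HPD, block Jacobi minimizes the condition number among HPD block-diagonal preconditioners \cite{ELS}.
\end{enumerate}
\end{proposition}

The second statement is due to Southworth and Olivier. They asked whether the Schur complement is optimal in any sense for block-diagonal preconditioning, whether some other operator is, and which notion of optimality is the right one \cite[Section 2.1]{SO}. They also observed that block-diagonal and block-triangular iteration counts can be close together or far apart.

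In practice the blocks of a preconditioner are inverted only approximately, so we judge a preconditioner by the convergence it guarantees for solves of a given accuracy. In this sense the Schur complement is asymptotically the right operator, and the trouble with $D_1$ is its scale. With $t$ proportional to $\rho$, the iteration count grows only like $\log\rho$ when accuracy is measured in suitable inner products. As $\rho\to\infty$ and the tolerance tends to zero, this count is optimal in two ways, including the leading constant. For each matrix, no other pair of diagonal blocks has a better guarantee. In the worst case over matrices, no algorithm based on block products without adjoints does better with the same inexact solvers. The second statement is proved for any fixed number of blocks.

The constants come from potential theory. A \emph{residual polynomial} is a polynomial with $p(0)=1$. Call a compact set $K\subset\C$ \emph{admissible} if it has positive logarithmic capacity and $0$ lies in the unbounded component of its complement. Let $G_K$ be the Green's function of that component with pole at infinity, and put $g(K):=G_K(0)\in(0,\infty)$. For $0<\delta<1<\kappa$,
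\begin{equation}\label{eq:g}
g\big(\{|z-1|\le\delta\}\big)=\log\frac1\delta,\qquad
g\big([1,\kappa]\big)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}

\begin{proposition}[Bernstein--Walsh; see {\cite[Theorem 5.5.7]{Ransford}} and \cite{DTT}]\label{prop:BW}
Let $K$ be admissible.
\begin{enumerate}
\item Every polynomial of degree at most $n$ satisfies $|p(0)|\le e^{ng(K)}\max_K|p|$.
\item If $E_n(K)$ is the minimum of $\max_K|p|$ over residual polynomials of degree at most $n$, then $E_n(K)^{1/n}\to e^{-g(K)}$.
\end{enumerate}
\end{proposition}

Eigenvalues of inexactly block-preconditioned matrices have been studied at length; see, for example, \cite{SdS,Notay}. Scalar weights have been tuned for saddle-point problems in \cite{FRSW,PPS}. Southworth, Sivas and Rhebergen \cite{SSR} proved that the preconditioned Schur complement governs block-triangular GMRES when one diagonal block is inverted exactly. Here no block is inverted exactly. That a strongly graded scaling splits a spectrum according to the successive Schur complements is a classical idea from matrix stabilization \cite{FF} and singular perturbation theory \cite{KKO}. Products of polynomials for separated clusters are also classical \cite{Axelsson}.

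The closest complexity result is that of Kelner et al.\ \cite{Kelner}. For a positive definite matrix with spectrum in several separated intervals, they give upper bounds and deterministic lower bounds of the form $\prod_i\sqrt{\kappa_i}$ times logarithmic factors. Their algorithms cannot access the underlying decomposition, and they note that the product becomes a sum when such access is granted. In our setting every block is accessible and the product persists. The matrices may also be nonnormal, and the leading constants match. Lower bounds against randomized algorithms for unstructured systems, sharp up to constant factors, are proved in \cite{DEM}. Our lower bound uses a chain in the tradition of \cite{NY}, hidden by replication and random rotation as in \cite{Chewi,Saddle}. Its specific ingredient is a nested chain in which each link of one Schur complement is carried by a long chain in the preceding block.

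Section~\ref{sec:main} states the theorems, discusses them in Section~\ref{sec:disc}, and proves them in Section~\ref{sec:proofs}. Section~\ref{sec:dd} gives an application to domain decomposition.

\section{Weighted block-diagonal preconditioning}\label{sec:main}

Each block of unknowns is equipped with an inner product, and norms of matrix blocks are the induced ones. For block vectors put
\[
\langle u,v\rangle_t:=\sum_i t^{i-1}\langle u_i,v_i\rangle,
\]
and write $\|\cdot\|_t$ for the corresponding vector and operator norms. Unless stated otherwise, GMRES is left preconditioned and uses this inner product.

Fix $0<\delta<1$, and let $D$ be any nonsingular block-diagonal matrix. A nonsingular block-diagonal matrix $\Dt$ is a \emph{$\delta$-accurate version} of $D$ if each diagonal block of $I-\Dt^{-1}D$ has norm at most $\delta$. For $\rho>1$, the two inner products are \emph{adapted} to $A$ if
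\begin{equation}\label{eq:adapted}
\|A_{11}^{-1}A_{12}\|\le\sqrt{2\rho},\qquad \|S_{22}^{-1}A_{21}\|\le\sqrt{2\rho}.
\end{equation}
Adapted inner products always exist. If $A$ is Hermitian and $A_{11}$ and $S_{22}$ are definite, their energy inner products are adapted (Lemma~\ref{lem:adapted}).

\begin{theorem}[Optimality among block-diagonal preconditioners]\label{thm:each}
Let $\delta,\eta\in(0,1)$. There are constants $c,\rho_0>1$, depending only on $\delta$ and $\eta$, with the following property. Let $A$ be any matrix \eqref{eq:block} with $\rho\ge\rho_0$, let $0<\eps\le1/\rho_0$, and put
\[
N:=\frac{\log\rho\;\log(1/\eps)}{\log^2(1/\delta)}.
\]
\begin{enumerate}
\item Let the inner products be adapted and let $t=c\rho$. There is a residual polynomial $p$ of degree at most $(1+\eta)N$ such that
\[
\|p(\Dt^{-1}A)\|_t\le\eps\quad\text{for every $\delta$-accurate version $\Dt$ of $D_t$.}
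\]
In particular, GMRES reduces the residual by the factor $\eps$ within $(1+\eta)N$ iterations.

\item Let the inner products and the nonsingular block-diagonal matrix $D$ be arbitrary, and let $n<(1-\eta)N$. For every residual polynomial $p$ of degree at most $n$, some $\delta$-accurate version $\Dt$ of $D$ gives $p(\Dt^{-1}A)$ spectral radius greater than $\eps$.

Moreover, there is a system consisting of at most $2n+1$ uncoupled copies of $A$, each preconditioned by its own $\delta$-accurate version of $D$, on which $n$ steps of GMRES leave a relative residual greater than $\eps$.
\end{enumerate}
\end{theorem}

In the last statement the copies are mutually orthogonal. Part 1 holds unchanged for such direct sums, since one polynomial serves every $\Dt$. For HPD problems it is natural to allow only HPD approximations, which changes only the constant.

\begin{corollary}[HPD matrices]\label{cor:hpd}
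Fix $\kappa>1$. Let $A$ and $D$ be HPD, and take as inexact versions of $D$ the HPD block-diagonal matrices with $\Dt\le D\le\kappa\Dt$. Then both parts of Theorem~\ref{thm:each} hold for the conjugate gradient method (CG) and the $A$-norm of the error. The quantity $\log(1/\delta)$ is replaced by $g([1,\kappa])$, and the constants depend on $\kappa$ and $\eta$.
\end{corollary}

We next compare with all algorithms, and allow $k\ge2$ blocks. Let $A=(A_{ij})$ have nonsingular successive Schur complements $S_1=A_{11},S_2,\dots,S_k$; these are the pivots of block Gaussian elimination. Given nonsingular preconditioners $\St_i$ for them, define
\begin{equation}\label{eq:Dk}
\Dt_t:=\diag\big(\St_1,t\St_2,\dots,t^{k-1}\St_k\big),\qquad
|r|_t^2:=\|\Dt_t^{-1}r\|_t^2=\sum_{i=1}^k t^{1-i}\|\St_i^{-1}r_i\|^2 .
\end{equation}
GMRES preconditioned by $\Dt_t$ minimizes $|b-Ax|_t$. There is a unique factorization
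\begin{equation}\label{eq:LDU}
\Dt_1^{-1}A=L\,\diag(P_1,\dots,P_k)\,U,\qquad P_i=\St_i^{-1}S_i,
\end{equation}
with $L$ unit block lower triangular and $U$ unit block upper triangular.

Say that $K$ \emph{encloses} $P$ if $\sigma(P)\subset K$ and $\|(zI-P)^{-1}\|\le1/\dist(z,K)$ for all $z\notin K$. This holds if $K$ contains the field of values of $P$. It also holds if $P$ is normal with spectrum in $K$, which covers Hermitian indefinite blocks. Fix admissible sets $K_1,\dots,K_k$ and write $g_i=g(K_i)$. For $\Lambda\ge1$, let $\mathcal{C}(\Lambda)$ be the class of systems of any dimension, together with their preconditioners and inner products, for which
\begin{equation}\label{eq:class}
K_i\text{ encloses }P_i,\qquad
\|L_{ij}\|,\ \|U_{ji}\|\le\Lambda^{(i-j)/2}\quad(i>j).
\end{equation}

A \emph{block-product algorithm} is given $b$, the preconditioners $\St_i$, the inner products and the parameters of the class. It learns about $A$ only by adaptively choosing $i,j$ and a vector $v$, and receiving $A_{ij}v$. It may use randomness and arbitrary measurable computations. Its queries and output need not lie in any Krylov space.

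\begin{theorem}[Optimality among block-product algorithms]\label{thm:all}
Put
\[
N(\Lambda,\eps):=\frac{(\log\Lambda)^{k-1}\log(1/\eps)}{g_1g_2\cdots g_k}.
\]
For every $\eta\in(0,1)$ there is $\theta>1$, depending only on $\eta$ and $K_1,\dots,K_k$, such that the following hold for $0<\eps\le1/\theta$.
\begin{enumerate}
\item Let $\Lambda\ge1$ and $t\ge\theta\Lambda$. There is a residual polynomial $p$ of degree at most $(1+\eta)N(t,\eps)$ such that $\|p(\Dt_t^{-1}A)\|_t\le\eps$ for every system in $\mathcal C(\Lambda)$.

\item Let $t\ge\Lambda\ge\theta$, and let $Q$ be any positive integer. There is a random system in $\mathcal C(\Lambda)$, whose dimension depends on $Q$ and the other parameters, with the following property. A block-product algorithm that makes at most $Q$ products, of which at most $(1-\eta)N(\Lambda,\eps)$ are with $A_{11}$, returns $x$ with $|b-Ax|_t\le\eps|b|_t$ with probability at most $\eta$.

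This system is block tridiagonal, with $\St_i=I$ and normal $S_i$. It is Hermitian if all $K_i$ are real, and HPD if they are all positive.
\end{enumerate}
\end{theorem}

Take $t=\theta\Lambda$ and note that $N(\theta\Lambda,\eps)/N(\Lambda,\eps)\to1$ as $\Lambda\to\infty$. The optimal worst-case number of products with $A_{11}$ is therefore $(1+o(1))N(\Lambda,\eps)$ as $\Lambda\to\infty$ and $\eps\to0$. No relation between the two limits is needed.

\subsection{Discussion}\label{sec:disc}

The weight makes the condition number large, but it separates the spectrum into one cluster per block. The cluster of $P_i$ sits at scale $t^{1-i}$. Each root that a residual polynomial places in cluster $i+1$ multiplies it by about $t$ on cluster $i$, and about $(\log t)/g_i$ further roots repair the damage. A single Krylov iteration thus reproduces the leading-order count of a nested iteration, with no inner tolerances to choose. The weight need not be known accurately: by Theorem~\ref{thm:all}, an overestimate enters only through $\log t$.

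\begin{example}[HPD operators]\label{ex:hpd}
Let $A_{11}=A_{22}=I$, and let $A_{12}=A_{21}$ be diagonal, with entries that fill $[0,\gamma]$ densely as the dimension grows. Then $\rho=1/(1-\gamma^2)$. By Proposition~\ref{prop:known}, the eigenvalues of $D_1^{-1}A$ fill an interval with endpoints of order $1/\rho$ and $\rho$. Those for block Jacobi fill $[1-\gamma,1+\gamma]$. Even with exact solves, the worst-case CG counts per digit are therefore of order $\rho$ and $\sqrt\rho$, respectively. With the weight, and with spectrally equivalent solves, the count is $O(\log\rho)$.

For any HPD matrix the two clusters can be located explicitly. Suppose $\St_1\le A_{11}\le\kappa_1\St_1$ and $\kappa_2^{-1}\St_2\le S_{22}\le\St_2$. For $t\ge\rho>1$,
\begin{equation}\label{eq:intervals}
\sigma(\Dt_t^{-1}A)\subset\Big[\frac1{t(\kappa_2+1)},\frac1t\Big]\cup\big[1,\kappa_1+1\big].
\end{equation}
Indeed, let $T=\Dt_t^{-1/2}A\Dt_t^{-1/2}$. From $A_{22}\le\rho S_{22}$ and $(A^{-1})_{11}\le\rho A_{11}^{-1}$ we get
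\[
I\le T_{11}\le\kappa_1I,\qquad T_{22}\le I,\qquad (T^{-1})_{11}\le tI,\qquad tI\le(T^{-1})_{22}\le t\kappa_2I .
\]
The norm of an HPD matrix is at most the sum of the norms of its two diagonal blocks, which gives the outer endpoints in \eqref{eq:intervals}. Interlacing for $T$ and $T^{-1}$ gives the inner ones.
\end{example}

When $A_{22}=0$ and $A_{11}$ is inverted exactly, block-triangular preconditioning halves the iteration count \cite{FRSW}. No such factor survives in the worst case over $\mathcal C(\Lambda)$ for large $\Lambda$. GMRES with a block-triangular or block-LDU preconditioner, assembled from the $\St_i$ and the off-diagonal blocks, makes one product with $A_{11}$ per iteration. By Theorem~\ref{thm:all} it cannot improve on the leading term attained by $\Dt_t$. The theorem also shows that the logarithmic overhead of inner--outer iteration, one factor per level, cannot be removed by warm starts, relaxed tolerances or subspace recycling.

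Some limits should be kept in mind. Theorem~\ref{thm:each} concerns guarantees that are uniform over the inexact solves. For one fixed $\Dt$, GMRES can do better by exploiting finite dimension or isolated eigenvalues, which is why copies appear in part 2. For a nonnormal matrix, adapted inner products may be far from Euclidean; part 1 of Theorem~\ref{thm:all} applies in any prescribed inner products. Theorem~\ref{thm:all} counts products with $A_{11}$, and a nested method may use fewer products with the other blocks. Adjoint products are covered only when $A$ is Hermitian. To obtain an unweighted tolerance $\eps$ in $|\cdot|_1$, it suffices to replace $\eps$ by $\eps t^{-(k-1)/2}$ in the upper bound. Finally, rounding errors are not analyzed. They are known to matter for widely separated clusters \cite{Kelner}.

\subsection{Proofs}\label{sec:proofs}

We prove the upper bounds first, then the lower bound over preconditioners, and last the lower bound over algorithms.

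\begin{lemma}[Adapted inner products]\label{lem:adapted}
If $\rho>1$, there are inner products satisfying \eqref{eq:adapted}. If $A$ is Hermitian and $A_{11}$ and $S_{22}$ are definite, one can take those given by $|A_{11}|$ and $|S_{22}|$.
\end{lemma}
\begin{proof}
Let $X=A_{11}^{-1}A_{12}$ and $Y=S_{22}^{-1}A_{21}$. Then $YX=S_{22}^{-1}A_{22}-I$ has spectral radius at most $\rho+1<2\rho$. So $Z=\left[\begin{smallmatrix}0&X\\Y&0\end{smallmatrix}\right]$ has spectral radius less than $\sqrt{2\rho}$, and
\[
\langle u,v\rangle:=\sum_{n\ge0}(2\rho)^{-n}(Z^nv)^*(Z^nu)
\]
defines an inner product in which $\|Z\|\le\sqrt{2\rho}$. Each $Z^n$ either preserves or exchanges the two blocks, so the blocks remain orthogonal. This gives \eqref{eq:adapted}.

In the Hermitian case, $\pm Y$ is the adjoint of $X$ in the stated inner products. Hence $\|X\|^2=\|Y\|^2$ is the spectral radius of $YX$.
\end{proof}

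For $\xi>0$, write $\Omega_i:=\{z:\dist(z,K_i)\le2\xi\}$. We always take $\xi$ so small that $0\notin\Omega_i$.

\begin{lemma}[Separation by weights]\label{lem:sep}
There are $\theta_0$ and $C_0$, depending only on $\xi$ and the $K_i$, such that for every system in $\mathcal C(\Lambda)$, every $t\ge\theta_0\Lambda$ and every polynomial $p$,
\[
\|p(\Dt_t^{-1}A)\|_t\le C_0\max\Big\{|p(z)|:z\in\bigcup_{i=1}^k t^{1-i}\Omega_i\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=\diag(t^{-(i-1)/2}I)$ and $T=\Delta\Dt_1^{-1}A\Delta$. Then $\Dt_t^{-1}A=\Delta T\Delta^{-1}$ and $\|u\|_t=\|\Delta^{-1}u\|$, where $\|\cdot\|$ is the unweighted norm. We must therefore bound $\|p(T)\|$. By \eqref{eq:LDU},
\[
T=L'\Sigma U',\qquad \Sigma=\diag(t^{1-i}P_i),\qquad L'=\Delta L\Delta^{-1},\qquad U'=\Delta^{-1}U\Delta .
\]
For $i>j$, the blocks $L'_{ij}$ and $U'_{ji}$ have norm at most $(\Lambda/t)^{(i-j)/2}$. Taking $\theta_0\ge1$, both $\|L'-I\|$ and $\|U'-I\|$ are at most $k\theta_0^{-1/2}$.

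Choose $a,R$ with $0<a\le|z|\le R$ on all $\Omega_i$. Let $K_i'=\{z:\dist(z,K_i)\le\xi\}$, and suppose that $z\notin\bigcup_it^{1-i}K_i'$. With $\zeta=t^{i-1}z$,
\[
\|z(zI-t^{1-i}P_i)^{-1}\|=\|\zeta(\zeta I-P_i)^{-1}\|\le\frac{|\zeta|}{\dist(\zeta,K_i)}\le1+\frac R\xi=:C_1 .
\]
Thus $\|z(zI-\Sigma)^{-1}\|\le C_1$. Now
\[
zI-T=L'\big[(zI-\Sigma)+zG\big]U',\qquad G:=(L')^{-1}(U')^{-1}-I .
\]
Take $\theta_0>R/a$ so large that $\|G\|\le1/(2C_1)$ and $\|(L')^{-1}\|\,\|(U')^{-1}\|\le2$. A Neumann series shows that $zI-T$ is invertible, with $\|z(zI-T)^{-1}\|\le4C_1$.

Fix a rectifiable cycle $\Gamma_i\subset\Omega_i\setminus K_i'$ with winding number one about $K_i'$ and zero about every point outside $\Omega_i$. Since $t>R/a$, the sets $t^{1-i}\Omega_i$ are disjoint. The sum of the cycles $t^{1-i}\Gamma_i$ therefore winds once about $\sigma(T)$. The measure $|dz|/|z|$ is invariant under scaling, so Cauchy's formula gives the claim with
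\[
C_0=\frac{4C_1}{2\pi}\sum_{i=1}^k\int_{\Gamma_i}\frac{|d\zeta|}{|\zeta|}.\qedhere
\]
\end{proof}

\begin{lemma}[A polynomial for $k$ scales]\label{lem:poly}
For every $\beta\in(0,1)$ there is $\xi>0$ with the following property. When $t$ and $1/\eps$ are large enough, some residual polynomial satisfies $|p|\le\eps^{1+\beta/2}$ on $\bigcup_it^{1-i}\Omega_i$ and
\[
\deg p\le(1+o(1))\Big(\frac{1+\beta}{1-\beta}\Big)^kN(t,\eps).
\]
Here $o(1)\to0$ as $\min(t,1/\eps)\to\infty$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:BW}, there are integers $n_i\ge1$ and residual polynomials $q_i$ of degree at most $n_i$ such that $|q_i|<e^{-h_i}$ on $K_i$, where $h_i=(1-\beta)g_in_i$. Choose $\xi$ so that the same bound holds on $\Omega_i$, and let $R$ bound $|z|$ on these sets. Since $q_i(0)=1$, there is a constant $C$ with
\[
|q_i(z)|\le e^{C|z|}\quad(z\in\C),\qquad |q_i(z)|\le(C|z|)^{n_i}\quad(|z|\ge1).
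\]

Write $\ell=\log t$ and $E=\log(1/\eps)$. Define integers $\nu_i$ and $d_i=\nu_in_i$, in decreasing order of $i$, by
\[
\nu_k=\Big\lceil\frac{(1+\beta)E}{h_k}\Big\rceil,\qquad
\nu_i=\Big\lceil\frac{(1+\beta)d_{i+1}\ell}{h_i}\Big\rceil\quad(i<k),
\]
and put $p(z)=\prod_iq_i(t^{i-1}z)^{\nu_i}$. Then
\begin{equation}\label{eq:degrees}
d_k=(1+o(1))\frac{1+\beta}{1-\beta}\,\frac E{g_k},\qquad
d_i=(1+o(1))\frac{1+\beta}{1-\beta}\,\frac{d_{i+1}\ell}{g_i}\quad(i<k).
\end{equation}
So $\deg p\le\sum_id_i=(1+o(1))d_1$, which is the stated bound.

For $z\in t^{1-i}\Omega_i$ and large $t$,
\[
\log|p(z)|\le-h_i\nu_i+\sum_{j>i}d_j\big((j-i)\ell+\log(CR)\big)+CR\sum_{j<i}\nu_jt^{j-i}.
\]
By \eqref{eq:degrees}, $\nu_j=O(d_i\ell^{i-j})$ for $j<i$, so the last sum is $o(d_i)$. If $i=k$, the middle sum is empty and $\log|p(z)|\le-(1+\beta-o(1))E$. If $i<k$, the middle sum is $(1+o(1))d_{i+1}\ell$, and
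\[
\log|p(z)|\le-(\beta-o(1))d_{i+1}\ell .
\]
For large $t$ we have $d_{i+1}\ge d_k\ge E/g_k$. In both cases the bound is eventually below $-(1+\beta/2)E$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
For part 1 of Theorem~\ref{thm:all}, choose $\beta$ with $((1+\beta)/(1-\beta))^k<1+\eta$ and combine Lemmas~\ref{lem:sep} and~\ref{lem:poly}. For small $\eps$ we have $C_0\eps^{1+\beta/2}\le\eps$. The polynomial does not depend on the system.

For part 1 of Theorem~\ref{thm:each}, write a $\delta$-accurate version of $D_t$ as $\diag(\St_1,t\St_2)$. Then $\|P_i-I\|\le\delta$, so the disk $|z-1|\le\delta$ encloses $P_i$. In \eqref{eq:LDU},
\[
U_{12}=A_{11}^{-1}A_{12},\qquad L_{21}=P_2\,S_{22}^{-1}A_{21}\,P_1^{-1}.
\]
By \eqref{eq:adapted}, the system lies in $\mathcal C(\Lambda)$ for $\Lambda=2\rho(1+\delta)^2/(1-\delta)^2$. Apply part 1 of Theorem~\ref{thm:all} with $\eta/2$ in place of $\eta$, and with $t=\theta\Lambda=:c\rho$. The claim follows from \eqref{eq:g}, because $\log(c\rho)/\log\rho\to1$.

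For Corollary~\ref{cor:hpd}, use the inner products given by $\St_1$ and $\St_2$. Then $P_i$ is self-adjoint with spectrum in $[1,\kappa]$, and $L_{21}$ is the adjoint of $U_{12}$. Moreover,
\begin{equation}\label{eq:hpdclass}
\|U_{12}y\|^2\le y^*(A_{22}-S_{22})y\le\rho\,y^*S_{22}y\le\kappa\rho\|y\|^2 .
\end{equation}
So the system lies in $\mathcal C(\kappa\rho)$, and we obtain $|p|\le\eps$ on $\sigma(\Dt_t^{-1}A)$. Since $\Dt_t^{-1}A$ is self-adjoint in the $A$-inner product, this is the required bound.
\end{proof}

The next lemma shows that no choice of diagonal blocks can keep the spectrum at one scale under small relative perturbations. It starts from the small-gain argument of robust control \cite{HP}.

\begin{lemma}[Two scales are unavoidable]\label{lem:spread}
Let $D$ be nonsingular and block diagonal, let $T=D^{-1}A$, and let $0<\delta_1<1$. Let $\mathcal E$ be the set of all eigenvalues of the matrices $\diag(I,I+F)\,T$ with $\|F\|\le\delta_1$. Then $\mathcal E$ contains nonzero points $\lambda_-$ and $\lambda_+$ with
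\[
|\lambda_+/\lambda_-|\ge\delta_1^2\,\|S_{22}^{-1}A_{22}\|\ge\delta_1^2\rho .
\]
\end{lemma}
\begin{proof}
The set $\mathcal E$ is compact, contains $\sigma(T)$, and omits $0$. Let $\lambda_-$ and $\lambda_+$ be points of $\mathcal E$ of least and greatest modulus. For $z\notin\mathcal E$, let $\Phi(z)$ be the $(2,2)$-block of $T(zI-T)^{-1}$. Then
\[
\det\big(zI-\diag(I,I+F)\,T\big)=\det(zI-T)\,\det\big(I-F\Phi(z)\big).
\]
If $\|\Phi(z)\|\ge1/\delta_1$, a rank-one $F$ of norm at most $\delta_1$ makes the last factor vanish, contradicting $z\notin\mathcal E$. So $\|\Phi\|<1/\delta_1$ off $\mathcal E$. We have the expansions
\[
\Phi(z)=\sum_{n\ge1}(T^n)_{22}\,z^{-n}\quad(|z|>|\lambda_+|),\qquad
\Phi(z)=-\sum_{n\ge0}(T^{-n})_{22}\,z^{n}\quad(|z|<|\lambda_-|).
\]
Cauchy's estimates give $\|T_{22}\|\le|\lambda_+|/\delta_1$ and $\|(T^{-1})_{22}\|\le1/(\delta_1|\lambda_-|)$. Since $(A^{-1})_{22}=S_{22}^{-1}$, the preconditioner cancels from the product of these two blocks:
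\begin{equation}\label{eq:invariant}
(T^{-1})_{22}\,T_{22}=S_{22}^{-1}D_{22}\,D_{22}^{-1}A_{22}=S_{22}^{-1}A_{22}.
\end{equation}
Multiplying the two estimates proves the lemma.
\end{proof}

\begin{lemma}[The price of two scales]\label{lem:two}
Let $K$ be convex and admissible, and let $g=g(K)$. There are constants $C$ and $R_0$, depending only on $K$, such that for $|w|=R\ge R_0$ and all $n$,
\[
-\log E_n(K\cup wK)\le n\Big(\frac{g^2}{\log R-C}+\frac CR\Big).
\]
\end{lemma}
\begin{proof}
The function $G=G_K$ is nonnegative and harmonic off $K$, and $G(z)=\log|z|+O(1)$ at infinity. For suitable $C$ and $R_0$, the sets $K$ and $wK$ are disjoint, and
\[
G(z/w)\ge g-C/R\quad(z\in K),\qquad G(z)\ge\log R-C>g\quad(z\in wK).
\]
Let $\alpha=g/(\log R-C)\in(0,1)$, and let $p$ attain $E_n=E_n(K\cup wK)$. The function
\[
u(z)=\log|p(z)|-n\alpha G(z)-n(1-\alpha)G(z/w)
\]
is subharmonic off $K\cup wK$ and bounded above near infinity. Its upper limits at the boundary are at most $\log E_n-n(1-\alpha)(g-C/R)$ on $K$, and at most $\log E_n-ng$ on $wK$. The maximum principle gives
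\[
-ng=u(0)\le\log E_n-ng+n(\alpha g+C/R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:each} and Corollary~\ref{cor:hpd}]
Choose $\delta_1,\delta_2>0$ with $(1+\delta_1)(1+\delta_2)=1+\delta$. Take $\delta_1$ so small that
\[
\log^2(1/\delta)>(1-\eta/2)\log^2(1/\delta_2).
\]
Let $K=\{|\zeta-1|\le\delta_2\}$. If $\zeta\in K$ and $\|F\|\le\delta_1$, then $\zeta\diag(I,I+F)D^{-1}$ is the inverse of a $\delta$-accurate version of $D$. With $\lambda_\pm$ from Lemma~\ref{lem:spread}, every point of
\[
\mathcal Z:=\lambda_-K\cup\lambda_+K
\]
is therefore an eigenvalue of $\Dt^{-1}A$ for some $\delta$-accurate $\Dt$.

The quantity $E_n$ is unchanged when its set is multiplied by a nonzero scalar. Lemma~\ref{lem:two}, with $R\ge\delta_1^2\rho$, gives
\[
-\log E_n(\mathcal Z)\le(1+o(1))\,\frac{n\log^2(1/\delta_2)}{\log\rho}\qquad(\rho\to\infty),
\]
uniformly in $A$, $D$ and $n$. Thus $E_n(\mathcal Z)>\eps$ whenever $n<(1-\eta)N$ and $\rho$ is large. This proves the statement about polynomials.

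For GMRES we use the characterization of best uniform approximation in \cite{RS}; compare \cite{GG}. If $p_*$ attains $E_n(\mathcal Z)$, there are at most $2n+1$ points $z_j\in\mathcal Z$ and positive weights $w_j$ of sum one such that $|p_*(z_j)|=E_n(\mathcal Z)$ and
\[
\sum_jw_j\overline{p_*(z_j)}\,q(z_j)=0\qquad\text{whenever }\deg q\le n\text{ and }q(0)=0 .
\]
Hence $\sum_jw_j|p(z_j)|^2\ge E_n(\mathcal Z)^2$ for every residual polynomial $p$ of degree at most $n$. For each $j$, take one copy of $A$, preconditioned so that it has a unit eigenvector $v_j$ with eigenvalue $z_j$. Starting from the preconditioned residual $\bigoplus_j\sqrt{w_j}\,v_j$, GMRES has relative residual at least $E_n(\mathcal Z)>\eps$ after $n$ steps.

In the HPD case, $T=D^{-1}A$ is self-adjoint and positive in the $D$-inner product. Its extreme eigenvalues satisfy $\|T_{22}\|\le\lambda_+$ and $\|(T^{-1})_{22}\|\le1/\lambda_-$. So $\lambda_+/\lambda_-\ge\rho$ by \eqref{eq:invariant}. The versions $\Dt=D/\zeta$, with $\zeta\in K=[1,\kappa]$, produce all of $\lambda_-K\cup\lambda_+K$. The rest of the argument is the same, with initial errors normalized in the $A$-norm.
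\end{proof}

It remains to prove part 2 of Theorem~\ref{thm:all}. From here on $\St_i=I$ and all inner products are Euclidean. Fix $a,R$ with $0<a\le|z|\le R$ on all $K_i$.

\begin{lemma}[A slow chain]\label{lem:chain}
For each $i$ and each $m\ge2$, there is a normal upper Hessenberg matrix $H$ of order $m$, with spectrum in $K_i$, such that
\[
|(H^{-1})_{m1}|\ge\frac{e^{-(m-1)g_i}}{mR}.
\]
If $K_i$ is real, $H$ is real symmetric.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_m\in K_i$ be Fekete points, that is, maximizers of the modulus of the Vandermonde determinant. They are distinct, and their Lagrange polynomials satisfy $|\ell_j|\le1$ on $K_i$. So $|\ell_j(0)|\le e^{(m-1)g_i}$ by Proposition~\ref{prop:BW}.

Put $\omega(z)=\prod_j(z-\lambda_j)$, $s=\sum_j|\omega'(\lambda_j)|^{-1}$ and $Z=\diag(\lambda_j)$. Define unit vectors $u$ and $v$ by
\[
u_j=\big(s|\omega'(\lambda_j)|\big)^{-1/2},\qquad \overline{v_j}\,u_j=\frac1{s\,\omega'(\lambda_j)}.
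\]
Partial fractions give $v^*(zI-Z)^{-1}u=1/(s\,\omega(z))$. Expanding at infinity shows that $v^*Z^nu=0$ for $0\le n\le m-2$. Evaluating at zero gives $|v^*Z^{-1}u|=1/(s|\omega(0)|)$.

The vector $u$ is cyclic for $Z$. Let $H$ be the matrix of $Z$ in the Arnoldi basis started from $u$; it is real symmetric if $Z$ is real. The last basis vector is a unimodular multiple of $v$, so
\[
\frac1{|(H^{-1})_{m1}|}=s|\omega(0)|=\sum_j|\lambda_j|\,|\ell_j(0)|\le mRe^{(m-1)g_i}.\qedhere
\]
\end{proof}

\begin{lemma}[Nested chains]\label{lem:nested}
Let $H_i$ be given by Lemma~\ref{lem:chain}, with order $m_i\ge2$, and put $\tau_i=(H_i^{-1})_{m_i1}$. Suppose that
\begin{equation}\label{eq:tau}
2R/|\tau_i|\le a^2\Lambda\qquad(i<k).
\end{equation}
Then $\mathcal C(\Lambda)$ contains a block tridiagonal matrix $\bar A$, with normal Schur complements, whose coordinates can be numbered $1,\dots,\nu$ so that the following hold.
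\begin{enumerate}
\item $\bar A$ is upper Hessenberg in this numbering.
\item There are $N_0:=\prod_{i=1}^k(m_i-1)$ indices $s$ for which both $s$ and $s+1$ belong to block $1$.
\item The coordinates $1$ and $\nu$ belong to block $k$, and $(\bar A^{-1})_{\nu1}=\tau_k$.
\end{enumerate}
If all $K_i$ are real, $\bar A$ is real symmetric.
\end{lemma}
\begin{proof}
We build $S_k,S_{k-1},\dots,S_1$ in turn, each $S_i$ being a direct sum of copies of $H_i$. A \emph{link} of $S_i$ is a pair $(y,y')$ of consecutive coordinates within one copy. Start with $S_k=H_k$ in its natural order.

Suppose $S_{i+1}$ has been built. For each of its links $(y,y')$, create a copy of $H_i$ with coordinates $x_1,\dots,x_{m_i}$, and insert these coordinates between $y$ and $y'$. Let $S_i$ be the direct sum of the new copies. The entry $h=(S_{i+1})_{y'y}$ has $|h|\le R$. Choose $\alpha$ and $\beta$, real if the data are real, such that
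\[
\alpha\beta\tau_i=-h,\qquad|\alpha|=|\beta|.
\]
Let $B_i$ have rows indexed by block $i$ and columns by block $i+1$. For every link it has the entry $\alpha$ in position $(x_1,y)$ and the entry $\beta$ in position $(x_{m_i},y')$. All its other entries are zero. Define
\[
\bar A_{11}=S_1,\qquad \bar A_{i,i+1}=B_i,\qquad \bar A_{i+1,i}=B_i^T,\qquad
\bar A_{i+1,i+1}=S_{i+1}+B_i^TS_i^{-1}B_i .
\]

The successive Schur complements of $\bar A$ are the $S_i$. The factors $L$ and $U$ are block bidiagonal, with $L_{i+1,i}=B_i^TS_i^{-1}$ and $U_{i,i+1}=S_i^{-1}B_i$. The columns of $B_i$ have disjoint supports and at most two nonzero entries each. Hence $\|B_i\|^2\le2R/|\tau_i|\le a^2\Lambda$. Since $\|S_i^{-1}\|\le1/a$, the matrix $\bar A$ belongs to $\mathcal C(\Lambda)$.

Two different columns of $B_i$ meet the same copy of $H_i$ only if they form a link. For a link, the $(y',y)$-entry of $B_i^TS_i^{-1}B_i$ is $\beta\tau_i\alpha=-h$. This cancels the subdiagonal of $S_{i+1}$, so $\bar A_{i+1,i+1}$ is upper triangular. The only entries of $\bar A$ below the diagonal are therefore those of the links of $S_1$, and those in positions $(x_1,y)$ and $(y',x_{m_i})$. Nothing is ever inserted between the two coordinates of such a pair, which proves 1.

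Each link of $S_{i+1}$ creates $m_i-1$ links of $S_i$, which proves 2. The first and last coordinates are those of $H_k$, and $(\bar A^{-1})_{kk}=S_k^{-1}$, which proves 3.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Put $\eta'=\eta/(2k)$ and
\[
m_i=\Big\lfloor\frac{(1-\eta')\log\Lambda}{g_i}\Big\rfloor\quad(i<k),\qquad
m_k=\Big\lfloor\frac{(1-\eta')\log(1/\eps)}{g_k}\Big\rfloor .
\]
Lemma~\ref{lem:chain} gives $1/|\tau_i|\le m_iR\Lambda^{1-\eta'}$ for $i<k$, and $|\tau_k|\ge\eps^{1-\eta'}/(m_kR)$. If $\theta$ is large, then all $m_i\ge2$, condition \eqref{eq:tau} holds, and
\begin{equation}\label{eq:choices}
N_0>(1-\eta)N(\Lambda,\eps),\qquad \frac{a|\tau_k|}{2\sqrt k}>\eps .
\end{equation}

\emph{The random system.} Take $\bar A$ from Lemma~\ref{lem:nested}, an integer $M\ge2\nu(Q+1)/\eta$, and a unit vector $f\in\C^M$. The space $\C^\nu\otimes\C^M$ inherits the partition into $k$ blocks. Let $V=\diag(V_1,\dots,V_k)$ have independent Haar unitary blocks, and set
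\[
A=V(\bar A\otimes I_M)V^*,\qquad b=V(e_1\otimes f).
\]
This system lies in $\mathcal C(\Lambda)$ and has the structure claimed in the theorem. By conditioning on the random choices of the algorithm, we may assume that the algorithm is deterministic.

\emph{Revealing $V$.} A product $A_{ij}v=V_i(\bar A_{ij}\otimes I)V_j^*v$ requires one evaluation of $V_j^*$ and one of $V_i$. We sample these only when they are needed, as in \cite{Lu}. At each stage, $V_i$ has been revealed on a subspace $W_i$ of block $i$. By invariance of Haar measure and induction, the unrevealed parts are conditionally independent, uniformly distributed isometries $W_i^\perp\to(V_iW_i)^\perp$. Initially $W_k=\spn(e_1\otimes f)$, and the other $W_i$ are zero.

To evaluate $V_iw$, we sample the image of the component of $w$ orthogonal to $W_i$, and add $w$ to $W_i$. To evaluate $V_j^*v$, let $v'$ be the component of $v$ orthogonal to $V_jW_j$. Then $V_j^*v'$ is uniform on the sphere of radius $\|v'\|$ in $W_j^\perp$. We generate it by projecting a fresh standard Gaussian vector onto $W_j^\perp$ and rescaling, and we add it to $W_j$. At the end we evaluate $V^*x$ for the output $x$ in the same way.

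The Gaussian vectors can be drawn in advance, as blocks of $Q+1$ independent standard Gaussian elements of $\C^\nu\otimes\C^M$. One element serves each product, and one serves the output. Each element has $\nu$ components in $\C^M$. Let $\mathcal F\subset\C^M$ be the span of all $\nu(Q+1)$ components.

\emph{Progress along the chain.} Define
\[
\mathcal Y_s:=\spn(e_1,\dots,e_s)\otimes f+\C^\nu\otimes\mathcal F .
\]
Initially all $W_i$ lie in $\mathcal Y_1$. Suppose that they all lie in $\mathcal Y_s$. Evaluating $V_j^*$ preserves this, because the Gaussian vector lies in $\C^\nu\otimes\mathcal F$ and the projection changes it by an element of $W_j$.

Regard $\bar A_{ij}$ as a $\nu\times\nu$ matrix by padding with zeros. Since $\bar A$ is upper Hessenberg, $\bar A_{ij}\otimes I$ maps $\mathcal Y_s$ into itself unless coordinate $s$ belongs to block $j$ and coordinate $s+1$ belongs to block $i$. In that case it maps $\mathcal Y_s$ into $\mathcal Y_{s+1}$. Advancing from $s=1$ to $s=\nu$ therefore takes at least $N_0$ products with $A_{11}$. By \eqref{eq:choices} the algorithm makes fewer, so $V^*x\in\mathcal Y_{\nu-1}$.

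\emph{The remaining error.} Let $f^\perp$ be the component of $f$ orthogonal to $\mathcal F$. The distribution of $\mathcal F$ is unitarily invariant, so $\mathbb E(1-\|f^\perp\|^2)\le\nu(Q+1)/M$. By Markov's inequality, $\|f^\perp\|\ge1/2$ with probability at least $1-\eta$.

The vector $e_\nu\otimes f^\perp$ lies in block $k$ and is orthogonal to $\mathcal Y_{\nu-1}$. Its inner product with $V^*A^{-1}b=\bar A^{-1}e_1\otimes f$ has modulus $|\tau_k|\,\|f^\perp\|^2$. So, with probability at least $1-\eta$,
\[
\|(A^{-1}b-x)_k\|\ge|\tau_k|/2 .
\]
On the other hand, let $r=b-Ax$. Then $(A^{-1}r)_k=S_k^{-1}(L^{-1}r)_k$. As $L$ is block bidiagonal, $\|(L^{-1})_{kj}\|\le\Lambda^{(k-j)/2}\le t^{(k-j)/2}$. Using $|b|_t=t^{-(k-1)/2}$, we obtain
\[
\|(A^{-1}b-x)_k\|\le\frac1a\sum_{j=1}^kt^{(k-j)/2}\|r_j\|\le\frac{\sqrt k}{a}\,\frac{|r|_t}{|b|_t}.
\]
With \eqref{eq:choices}, this gives $|r|_t>\eps|b|_t$ with probability at least $1-\eta$.
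\end{proof}

\section{An application in domain decomposition}\label{sec:dd}

Large values of $\rho$ arise naturally in substructuring. Take the Dirichlet problem for the Laplacian on a Lipschitz polytope in $\mathbb R^d$, with a fixed partition into Lipschitz polytopal subdomains. Discretize by linear elements on a shape-regular, quasi-uniform mesh of width $h$ that resolves the interface. Put the interior unknowns in block 1 and the interface unknowns in block 2.

For an interface vector $y$, the form $y^*A_{22}y$ is the energy of its extension by zero nodal values, and $y^*S_{22}y$ is the least energy of any discrete extension. The inverse, trace and Poincar\'e inequalities give the standard bounds \cite{TW}
\[
y^*A_{22}y\le Ch^{d-2}\,y^*y,\qquad y^*S_{22}y\ge C^{-1}h^{d-1}\,y^*y .
\]
Hence $\rho=O(h^{-1})$.

Suppose HPD preconditioners $\St_1$ and $\St_2$ are spectrally equivalent to $A_{11}$ and $S_{22}$, uniformly in $h$. Inexact subdomain solves of this kind are usually handled by increasing their accuracy as $h\to0$, or by constructing a stable extension operator \cite{Borgers,HLM}. By \eqref{eq:hpdclass} and Theorem~\ref{thm:all}, CG with the preconditioner
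\[
\begin{bmatrix}\St_1&0\\0&C'h^{-1}\St_2\end{bmatrix},
\]
for a sufficiently large constant $C'$, needs $O(\log(1/h)\log(1/\eps))$ iterations as $h,\eps\to0$. Each iteration applies both solvers once, and the two applications are independent.

A stable extension operator can remove the factor $\log(1/h)$. This is consistent with the lower bound, since such an operator uses geometric information that membership in $\mathcal C(\Lambda)$ does not supply.

\section{Conclusions}

For strongly coupled systems and inexact solves, the question of Southworth and Olivier has a positive answer once the Schur complement is weighted. In adapted inner products, as $\rho\to\infty$ and $\eps\to0$, the preconditioner $\diag(A_{11},tS_{22})$ with $t$ a large multiple of $\rho$ has the best guarantee of any block-diagonal preconditioner, matrix by matrix. The controlling quantity is the largest modulus of a generalized eigenvalue of $(A_{22},S_{22})$, and it enters through its logarithm. For $k$ blocks, each further level of elimination costs one more logarithm in the worst case, and no block-product algorithm avoids this cost.

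Three questions remain. Theorem~\ref{thm:each} treats two blocks solved with the same accuracy, and we do not have a matrix-by-matrix result for unequal accuracies or more blocks. The best weight at moderate $\rho$ is not determined by our asymptotics. The behavior of the weighted iteration in finite precision also needs its own analysis.

\end{document}
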